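\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\btwo}{\boldsymbol{2}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A short proof of the sparse grid error bound\\ for ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Montanelli and Du on the approximation of Korobov functions by ReLU networks. Because the absolute value is multiplicative, one shared layer can perform all the multiplications that a sparse grid requires. The resulting network has depth two, and the bound on its size improves by a logarithmic factor.
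\end{abstract}

\section{Introduction}

A \textit{ReLU network} consists of layers of units $\sigma(\boldsymbol{w}\cdot\boldsymbol{y}+\theta)$, where $\sigma(z)=\max(0,z)$ and $\boldsymbol{y}$ is the output of the preceding layer. The first layer reads the input $\bx\in\mathbb{R}^d$, and the network returns a linear combination of the units of its last layer. We call the number of layers its \textit{depth} and the number of units its \textit{size}.

For functions with $m$ bounded derivatives, the standard constructions need about $\epsilon^{-d/m}$ units to reach accuracy $\epsilon$ \cite{pinkus,yarotsky}. Montanelli and Du \cite[Th.~1]{md} showed that a bound on \textit{mixed} derivatives removes $d$ from the exponent of $\epsilon$. They proved that one architecture approximates every function $f$ of the Korobov space $X^{2,p}([0,1]^d)$ with $|f|_{\btwo,\infty}\le1$ (see Section~\ref{sec:multi}) to uniform accuracy $\epsilon$, with
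\begin{equation}\label{eq:md}
\text{depth }\ \OO(|\log_2\epsilon|\log_2d),\qquad
\text{size }\ \OO\big(\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)+1}\log_2d\big).
\end{equation}
As in \cite{md}, the notation $\OO$ refers to $\epsilon\to0$ and its constant may depend on $d$. We assume $d\ge2$ throughout.\footnote{For $d=1$ the factor $\log_2d$ must be dropped from \eqref{eq:md}. Linear interpolation on $\lceil\epsilon^{-1/2}\rceil$ equal intervals then gives a network of depth one with that many units.}

Their proof expands $f$ in products of hat functions and gives each product its own subnetwork. This subnetwork is a binary tree of Yarotsky's multipliers \cite[Prop.~3]{yarotsky}, which are in turn built from iterated sawtooth functions. An induction carries errors, ranges and exact zeros up the tree. Later work on mixed smoothness also spends one multiplication subnetwork on each basis function \cite{dung,eckle,suzuki}.

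The closest earlier construction to ours is that of Blanchard and Bennouna \cite[Th.~3.1]{bb}. They reach depth two by approximating logarithms of hat functions in a first layer and exponentials in a second. However, their size is of order $\epsilon^{-1}$ up to logarithms, so \eqref{eq:md} does not follow; see Table~\ref{tab}. In another direction, there are networks of width $W$ and depth $L$ with error $(WL)^{-4}$ up to logarithms \cite{lizhang,yangfan,yanglu}. These rates are better than both \eqref{eq:md} and ours, but they require considerably longer arguments, with tools such as bit extraction.

\begin{table}[t]
\centering
\caption{\textit{Three ReLU networks that reproduce a sparse grid expansion to uniform accuracy $\epsilon$.}}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{llll}
\toprule
 & \textbf{Depth} & \textbf{Size} & \textbf{Products}\\
\midrule
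\cite[Th.~1]{md} & $\OO(|\log_2\epsilon|\log_2d)$ & $\OO(\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)+1}\log_2d)$ & trees of multipliers\\
\cite[Th.~3.1]{bb} & $2$ & $\OO(\epsilon^{-1}|\log_2\epsilon|^{\frac32(d-1)+1})$ & logarithms, exponentials\\
Theorem 1 below & $2$ & $\OO(\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)})$ & one shared layer\\
\bottomrule
\end{tabular}
\end{table}

In \cite{bb,md} the one-dimensional hat functions are formed first and multiplied afterwards. We multiply first. A hat function is a combination of three functions $|x-t|$, and
\begin{equation}\label{eq:idea}
|x_1-t_1|\cdots|x_d-t_d|=\big|(x_1-t_1)\cdots(x_d-t_d)\big|.
\end{equation}
The products inside the absolute value are translates of one fixed polynomial, so a single layer approximates all of them. A second layer takes the absolute values exactly. No sawtooth functions, induction over a tree, or control of supports are needed.

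The sparse grid estimates and the polarization identity used below are classical, and we include their short proofs. Our contribution is the use of \eqref{eq:idea}. Eckle and Schmidt-Hieber \cite[Lemma~2.5]{eckle} also expand products of hat functions, but into products of truncated linear functions. Since $\sigma$ is not multiplicative, they still use a multiplier for each term.

Section~\ref{sec:sg} derives what we need about sparse grids, and Section~\ref{sec:main} builds the network.

\section{Sparse grids for Korobov functions}\label{sec:sg}

The material of this section is due to Faber \cite{faber}, Smolyak \cite{smolyak} and Zenger \cite{zenger}; see the survey of Bungartz and Griebel \cite{bg}.

\subsection{Hat functions in one dimension}

For $l\ge1$, let $h_l=2^{-l}$ and $t_{l,i}=ih_l$, and let $I_l$ be the set of odd integers between $0$ and $2^l$. For $i\in I_l$ and $g\in C([0,1])$, put
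\[
\phi_{l,i}(x)=\max\Big(0,\,1-\frac{|x-t_{l,i}|}{h_l}\Big),\qquad
v_{l,i}(g)=g(t_{l,i})-\tfrac12g(t_{l,i-1})-\tfrac12g(t_{l,i+1}).
\]
For $l\ge0$, let $P_lg$ be the piecewise linear interpolant of $g$ at the multiples of $2^{-l}$. Then
\begin{equation}\label{eq:increment}
(P_l-P_{l-1})g=\sum_{i\in I_l}v_{l,i}(g)\,\phi_{l,i},\qquad l\ge1,
\end{equation}
because the two sides agree at the multiples of $h_l$ and are linear in between. If $g$ is smooth, integration by parts gives
\begin{equation}\label{eq:parts}
v_{l,i}(g)=-\frac{h_l}{2}\int_0^1\phi_{l,i}\,g''\,dx,\qquad\text{where}\quad\int_0^1\phi_{l,i}\,dx=h_l.
\end{equation}

\subsection{Tensor products and Korobov spaces}\label{sec:multi}

Let $\Omega=[0,1]^d$ and $2\le p\le\infty$. The Korobov space $X^{2,p}(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and have weak derivatives $D^{\bk}f\in L^p(\Omega)$ for all $\bk\in\{0,1,2\}^d$. From now on, $f\in X^{2,p}(\Omega)$ satisfies
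\[
|f|_{\btwo,\infty}:=\|\partial_1^2\cdots\partial_d^2f\|_\infty\le1.
\]
Such an $f$ is a uniform limit of smooth functions obeying the same bound, and in particular it is continuous. Appendix~\ref{app} recalls this routine fact.

A \textit{level} is a vector $\bl$ of $d$ positive integers. Write $|\bl|_1=l_1+\dots+l_d$ and $I_{\bl}=I_{l_1}\times\dots\times I_{l_d}$, a set with $2^{|\bl|_1-d}$ elements. Put
\[
\bt_{\bl,\bi}=(t_{l_1,i_1},\dots,t_{l_d,i_d}),\qquad
\phi_{\bl,\bi}(\bx)=\prod_{j=1}^d\phi_{l_j,i_j}(x_j),\qquad
f_{\bl}=\sum_{\bi\in I_{\bl}}v_{\bl,\bi}\,\phi_{\bl,\bi},
\]
where the number $v_{\bl,\bi}$ is obtained from $f$ by applying $v_{l_j,i_j}$ in the variable $x_j$ for each $j$. Using \eqref{eq:parts} in each variable we get, for smooth functions and hence for $f$,
\begin{equation}\label{eq:coef}
|v_{\bl,\bi}|\le2^{-d}4^{-|\bl|_1},\qquad\text{and so}\qquad\|f_{\bl}\|_\infty\le2^{-d}4^{-|\bl|_1},
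\end{equation}
since at any point at most one term of $f_{\bl}$ is nonzero.

By \eqref{eq:increment}, the sum of the $f_{\bl}$ over $\bl\in\{1,\dots,m\}^d$ is the result of applying $P_m-P_0$ to $f$ in each variable. Operators acting on different variables commute, and $P_0$ in any variable annihilates $f$ because $f|_{\partial\Omega}=0$. The sum is therefore the piecewise multilinear interpolant of $f$ on the grid of spacing $2^{-m}$, which tends to $f$ uniformly. Thus $f=\sum_{\bl}f_{\bl}$, and the series converges absolutely by \eqref{eq:coef}.

\subsection{Truncation}

For $n\ge1$, the sparse grid approximation of $f$ is $S_nf=\sum_{|\bl|_1\le n}f_{\bl}$. There are $\binom{k-1}{d-1}\le(k-1)^{d-1}/(d-1)!$ levels with $|\bl|_1=k$. Hence the number $\Lambda$ of levels and the number $M$ of hat functions in $S_nf$ satisfy
\begin{equation}\label{eq:count}
\Lambda\le\frac{n^d}{(d-1)!},\qquad M\le\frac{n^{d-1}}{(d-1)!}\,2^{n+1-d}.
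\end{equation}
For $k=n+r$ with $r\ge1$ we have $k-1\le nr$, so there are at most $n^{d-1}r^{d-1}/(d-1)!\le n^{d-1}e^r$ levels with $|\bl|_1=k$. By \eqref{eq:coef},
\begin{equation}\label{eq:tail}
\|f-S_nf\|_\infty\le2^{-d}n^{d-1}4^{-n}\sum_{r\ge1}(e/4)^r\le\tfrac34\,n^{d-1}4^{-n}.
\end{equation}

\section{Error bounds using absolute values}\label{sec:main}

We write $S_nf$ exactly in terms of the absolute values of the polynomials
\[
q(\bx,\bt)=(x_1-t_1)\cdots(x_d-t_d),\qquad\bt\in\Omega,
\]
and then replace $q$ by an approximation computed in one layer.

\subsection{Approximating hat functions with a shared layer}

\noindent\textbf{Proposition 1.} \textit{Let $c_0=-1$, $c_{\pm1}=\frac12$ and $c_{\bk}=c_{k_1}\cdots c_{k_d}$. For every level $\bl$ and every $\bi\in I_{\bl}$,
\begin{equation}\label{eq:hat}
\phi_{\bl,\bi}(\bx)=2^{|\bl|_1}\sum_{\bk\in\{-1,0,1\}^d}c_{\bk}\,\big|q(\bx,\bt_{\bl,\bi+\bk})\big|.
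\end{equation}
The points $\bt_{\bl,\bi+\bk}$ lie in $\Omega$, and $\sum_{\bk}|c_{\bk}|=2^d$.}

\smallskip
\noindent\textit{Proof.} Since $\max(0,1-|z|)=\frac12|z+1|-|z|+\frac12|z-1|$, we have
\[
\phi_{l_j,i_j}(x_j)=2^{l_j}\sum_{k=-1}^{1}c_k\,|x_j-t_{l_j,i_j+k}|,
\]
with $0\le i_j+k\le2^{l_j}$ and $\sum_k|c_k|=2$. Multiply these $d$ identities and use \eqref{eq:idea}.\done

To approximate $q$ we use the polarization identity
\begin{equation}\label{eq:polar}
u_1\cdots u_d=\frac{1}{2^d\,d!}\sum_{\bs\in\{-1,1\}^d}s_1\cdots s_d\,(\bs\cdot\bu)^d.
\end{equation}
To verify it, expand the power. The sum over $\bs$ cancels every monomial in which some $u_j$ has an even exponent. The only remaining monomial of degree $d$ is $u_1\cdots u_d$, and it occurs $2^dd!$ times. Lin, Tegmark and Rolnick \cite{ltr} used the same sum over signs to multiply in one layer with smooth activation functions.

\medskip
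\noindent\textbf{Proposition 2.} \textit{For every integer $K\ge1$ there is a layer of $d\,2^dK$ ReLU units with the following property. For each $\bt\in\Omega$, some affine function $\widetilde q(\bx,\bt)$ of the outputs of these units satisfies}
\[
|q(\bx,\bt)-\widetilde q(\bx,\bt)|\le\delta:=\frac{3^d}{8K^2}\qquad\textit{for all }\bx\in\Omega.
\]

\noindent\textit{Proof.} For $\bs\in\{-1,1\}^d$, the values of $\bs\cdot\bx$ on $\Omega$ fill an interval $[a_{\bs},a_{\bs}+d]$. Take the units
\[
\sigma(\bs\cdot\bx-a_{\bs}-k/K),\qquad\bs\in\{-1,1\}^d,\quad k=0,\dots,dK-1.
\]
Every continuous piecewise linear function of $\bs\cdot\bx$ with nodes $a_{\bs}+k/K$ is an affine function of these units, the coefficients being its first slope and its changes of slope.

Now apply \eqref{eq:polar} to $\bu=\bx-\bt$. The power indexed by $\bs$ is $g(\bs\cdot\bx)$, where $g(y)=(y-\bs\cdot\bt)^d$. On $[a_{\bs},a_{\bs}+d]$ we have $|y-\bs\cdot\bt|\le d$, so $|g''|\le d^d$. Define $\widetilde q$ by replacing each $g$ with its piecewise linear interpolant at the nodes $a_{\bs}+k/K$, $0\le k\le dK$. Linear interpolation with spacing $1/K$ has error at most $\|g''\|_\infty/(8K^2)$. Hence $|q-\widetilde q|\le d^d/(8K^2d!)\le\delta$, because $d^d/d!\le e^d$.\done

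\subsection{Approximating sparse grids with two layers}

\noindent\textbf{Theorem 1.} \textit{Let $d\ge2$, $2\le p\le\infty$ and $0<\epsilon<1$. There is a ReLU network of depth $2$ and size
\[
N=\OO\big(\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)}\big)
\]
that approximates every $f\in X^{2,p}([0,1]^d)$ with $|f|_{\btwo,\infty}\le1$ to uniform accuracy $\epsilon$. Only its output weights depend on $f$, and they do so linearly. For $\epsilon$ below a threshold $\epsilon_0(d)$, the implied constant can be taken to be $34$. In particular, \eqref{eq:md} holds.}

\smallskip
\noindent\textit{Proof.} Let $n\ge4$ and $K=n2^n$. Insert \eqref{eq:hat} in $S_nf$ and replace $q$ by $\widetilde q$:
\begin{equation}\label{eq:net}
f_N(\bx)=\sum_{|\bl|_1\le n}\ \sum_{\bi\in I_{\bl}}\ \sum_{\bk\in\{-1,0,1\}^d}
2^{|\bl|_1}\,v_{\bl,\bi}\,c_{\bk}\,\big|\widetilde q(\bx,\bt_{\bl,\bi+\bk})\big|.
\end{equation}
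Since $|z|=\sigma(z)+\sigma(-z)$, this is a network of depth $2$. Its first layer is that of Proposition~2, and its second layer has $2\cdot3^dM$ units. The function $f$ enters only through the $v_{\bl,\bi}$.

To simplify the constants we use $(3/2)^d/(d-1)!\le9/4$ and $d\,2^d\le8n^{d-2}$. Both are equalities for $d=2$ and remain true as $d$ increases. By \eqref{eq:count}, the size is
\begin{equation}\label{eq:size}
N=d\,2^dK+2\cdot3^dM\le(8+9)\,n^{d-1}2^n.
\end{equation}

Replacing $q$ by $\widetilde q$ changes each absolute value by at most $\delta$. By \eqref{eq:coef} and Proposition~1, the level $\bl$ therefore contributes to $\|S_nf-f_N\|_\infty$ at most
\[
\underbrace{2^{|\bl|_1-d}}_{\text{number of hats}}\cdot\ 
\underbrace{2^{-d}4^{-|\bl|_1}}_{\text{coefficient}}\ \cdot
\underbrace{2^{|\bl|_1+d}\,\delta}_{\text{error per hat}}=\ 2^{-d}\delta.
\]
Summing over the $\Lambda$ levels gives $\|S_nf-f_N\|_\infty\le\frac{9}{32}\,n^d/K^2\le\frac14\,n^{d-1}4^{-n}$. With \eqref{eq:tail}, we obtain
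\begin{equation}\label{eq:error}
\|f-f_N\|_\infty\le n^{d-1}4^{-n}.
\end{equation}

Finally, put $\lambda=|\log_2\epsilon|$ and let $n$ be the least integer with $2^n\ge\epsilon^{-1/2}\lambda^{(d-1)/2}$. Since $n/\lambda\to1/2$ as $\epsilon\to0$, there is an $\epsilon_0(d)>0$ such that $4\le n\le\lambda$ whenever $\epsilon\le\epsilon_0(d)$. For such $\epsilon$, \eqref{eq:error} and \eqref{eq:size} give
\[
\|f-f_N\|_\infty\le\lambda^{d-1}4^{-n}\le\epsilon,\qquad
N\le17\,\lambda^{d-1}2^n\le34\,\epsilon^{-\frac12}\lambda^{\frac32(d-1)}.
\]
For larger $\epsilon$, use the network built for $\epsilon_0(d)$.\done

\section{Discussion}

The whole network is the single formula \eqref{eq:net}. Apart from the truncation of the series, its only source of error is the linear interpolation of a $d$th power. That error passes through one absolute value and is then summed by the triangle inequality. The approximate hat functions need not have small support, because the decay of the coefficients pays for both the number of hats and their steepness.

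Size counts units, as in \cite{md}, and the two layers of \eqref{eq:net} are fully connected to each other. The result does not rely on this convention, since one more small layer makes the number of connections proportional to $N$. Indeed, $x_j-t_j=(1-t_j)x_j+t_j(x_j-1)$, so $q(\cdot,\bt)$ is a convex combination of the $2^d$ polynomials $q(\cdot,\boldsymbol{z})$ with $\boldsymbol{z}\in\{0,1\}^d$. Redefine $\widetilde q(\cdot,\bt)$ as the same combination of the $\widetilde q(\cdot,\boldsymbol{z})$. Its error is still at most $\delta$. Now insert the $2^{d+1}$ units $\sigma(\pm\widetilde q(\cdot,\boldsymbol{z}))$ as a middle layer, from which the last layer recovers each $\widetilde q(\cdot,\boldsymbol{z})$ as a difference. This network has depth $3$, the same error bound, and at most $(2^{d+1}+d)N$ connections. It computes only $2^d$ approximate products, however fine the sparse grid.

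The theorem is an upper bound, and we make no claim that it is optimal. It shows that the rate of Montanelli and Du does not require the depth to grow with $\epsilon^{-1}$ or with $d$. It says nothing about networks with a single layer.

\appendix
\section{Smooth approximation of Korobov functions}\label{app}

Let $f\in X^{2,p}(\Omega)$ with $|f|_{\btwo,\infty}\le1$, and let $\boldsymbol{b}$ be the center of $\Omega$. For $0<\rho<1$, the function $f(\boldsymbol{b}+\rho(\bx-\boldsymbol{b}))$ is defined on a neighborhood of $\Omega$ and can be mollified. Neither operation increases $|\cdot|_{\btwo,\infty}$. Letting $\rho\to1$, with sufficiently small mollification radii, we obtain smooth functions $u_m$ with $|u_m|_{\btwo,\infty}\le1$ and $D^{\bk}u_m\to D^{\bk}f$ in $L^1(\Omega)$ for all $\bk\in\{0,1\}^d$.

The inequality $|g(x)|\le\int_0^1(|g|+|g'|)$, applied in each variable, gives
\[
\|u\|_\infty\le\sum_{\bk\in\{0,1\}^d}\|D^{\bk}u\|_{L^1(\Omega)}
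\]
for smooth $u$. Hence $(u_m)$ is a Cauchy sequence in $C(\Omega)$, and it converges uniformly to a continuous representative of $f$. Since $u_m\to f$ also in $W^{1,1}$, the boundary values of this representative are the trace of $f$, which is zero.

\end{document}
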